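# The Message Complexity of a Consultation in a Junction Tree

Claude

*Autonomous unpublished manuscript*

## Summary

Tests are made one at a time in a junction tree, with outcomes drawn from the model, and every belief universe must display an approximate posterior. We ask how many messages the separators must carry. The tree has $n$ universes, each with at most three neighbours, and a separator has at most $s$ states.

If the sequence of tests is fixed in advance, $O(\varepsilon^{-2}\log^2 n\,\log s)$ absorptions per separator give expected error at most $\varepsilon$ at any given moment. If the displays must be accurate at all moments simultaneously, $\Omega(s/\log s)$ messages per separator can be necessary, even for a fixed sequence. A randomized protocol matches this bound up to logarithmic factors, for fixed accuracy and confidence, even when tests are chosen adaptively. For adaptive tests, deterministic protocols can need $\Omega(\sqrt n)$ messages per separator when $s=6$. The upper bounds hold for arbitrary potentials and do not depend on the number of tests.

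**Key words:** Absorption, belief universe, evidence, junction tree, martingale, message complexity, optional stopping, probability propagation.

## 1 Introduction

Jensen, Lauritzen and Olesen (1990), below called JLO, organized the method of Lauritzen and Spiegelhalter (1988) as a tree of objects which communicate only with their neighbours. Two messages through each separator bring every object up to date. When $m$ pieces of evidence arrive in succession and all beliefs are on display, repeated propagation sends of order $m$ messages through each separator.

JLO also showed that absorption preserves the joint system belief. A message which is postponed is therefore never lost. This raises the question of how many of the messages are needed.

Earlier work on changing evidence has mainly followed two lines. Delcher *et al.* (1996) and Acar *et al.* (2008) support an update, or a query for one marginal, with logarithmically many table operations, using data structures which link distant parts of the tree; see also Papachristoudis and Fisher (2015). Reading all marginals after every update still takes linear time per update. The other line is approximate. Nath and Domingos (2010) suppress messages which have changed little, and Ihler *et al.* (2005) bound the effect of message errors. Feng *et al.* (2019) maintain approximate answers under the Dobrushin–Shlosman mixing condition. We know of no published bound on the total number of messages which holds for arbitrary potentials and any number of observations.

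We show that, for evidence drawn from the model, the answer depends on when the displays are to be trusted. For a fixed sequence of tests and a moment chosen in advance, the cost is governed by the *entropy* of the separators. If the user may choose the moment after seeing the outcomes, the worst-case cost is governed by their *number of states*, which is exponentially larger. Letting the user also choose the tests then adds only logarithmic factors, provided that the objects may toss coins.

Several tools are borrowed. Balanced clusterings are used by Delcher *et al.* and Acar *et al.*, and our multiplicative error measure is that of Ihler *et al.* Aaronson (2005) used the martingale property of beliefs to bound communication between Bayesian agents. Hierarchical and randomized reporting are familiar from distributed counting (Afek *et al.* 1996; Huang *et al.* 2012; Liu *et al.* 2012), and our random threshold resembles precision sampling (Andoni *et al.* 2011). We also use the annihilation of small probabilities (Jensen and Andersen 1990) and Cauchy sketches (Indyk 2006).

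Section 2 states the problem and Section 3 constructs the clusters. Sections 4 and 5 treat the two kinds of accuracy, and Section 6 deals with deterministic protocols.

## 2 Definitions and Notation

### 2.1 Junction trees

Let $T$ be a junction tree with $n\ge2$ universes over a set $U$ of nodes with finite state sets. Each universe $V$ and separator $S$ holds a non-negative potential on its space, $\mathrm{Sp}(V)$ or $\mathrm{Sp}(S)$. The joint system belief is $\prod_V\phi_V/\prod_S\phi_S$, with $0/0=0$. When $V$ *absorbs* from a neighbour $W$ through $S$, the new potentials are

$$\phi_S'=\sum_{W\setminus S}\phi_W,\qquad \phi_V'=\phi_V\,\phi_S'/\phi_S .$$

The tree is *supportive* if the potential of each universe vanishes wherever that of an adjacent separator does. A *propagation* consists of absorptions towards one universe (COLLECTEVIDENCE) and then away from it. We use two results of JLO (Sections 3.4 and 4.2). In a supportive tree, absorption preserves supportiveness and the joint system belief. After a propagation, every potential is a marginal of the joint system belief.

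Initially the potentials are the marginals of the joint system belief $P_0$, which is the distribution of the unknown configuration $X$. Let $s\ge2$ bound $|\mathrm{Sp}(S)|$, and let $H\le\log s$ bound the prior entropy of $X_S$, for all separators $S$.

We allow equal universes and assume that each universe has at most three neighbours. This can be arranged by replacing universes with paths of copies. Then $n$ is at most doubled, and $s$ is at most the size of the largest table.

### 2.2 Tests and consultations

A *test* in $V$ is a function $k:\mathrm{Sp}(V)\to[0,1]$. Given $X$ and the past, its outcome $Y$ is 1 with probability $k(X_V)$ and 0 otherwise. The universe $V$ is told $k$ and $Y$. The evidence is entered by multiplying $\phi_V$ by $k$ or $1-k$, respectively.

A *consultation* is a sequence of tests. It is *planned* if the sequence is finite, fixed and known to the objects. It is *adaptive* if each test may be chosen from everything that has happened so far, including the coin tosses of the objects. Observing a node with $q$ states amounts to $\lceil\log_2q\rceil$ tests.

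### 2.3 Protocols

In a *protocol* each universe is an object which displays a distribution on its own space. It acts only when a test is made in it or a message reaches it, and it sends messages only to neighbours. All activity ends before the next test. The *error* $e(V,t)$ is the total variation distance between the display of $V$ after test $t$ and the posterior of $X_V$ given the first $t$ tests.

Our lower bounds allow messages of any length. In our protocols a message consists of $O(1)$ tables on the separator. Arithmetic is exact and has unit cost.

### 2.4 The communication problem

How many messages are needed to ensure one of the following?

i) *Accuracy at a given moment:* $\mathbf E\,e(V,t)\le\varepsilon$ for all $V$ and $t$.

ii) *Accuracy at all moments:* with probability at least $1-\eta$, we have $e(V,t)\le\varepsilon$ for all $V$ and $t$.

Note: The outcomes must be restricted in some way. If a noisy test of a node shared by all universes is answered $1,0,1,0,\dots$, the posterior oscillates, and every test requires a message through every separator.

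## 3 Clusters

### 3.1 Construction

A separator is *inner* for a subtree if both its ends are in the subtree, and a *boundary* separator if exactly one end is.

We define a hierarchy of subtrees called *clusters*, beginning with $T$. In a cluster $C$ with more than one universe we choose a *centre*. The *children* of $C$ are the centre itself and the components left by its removal. The separators joining the centre to these components are the *cut separators* of $C$.

To choose the centre, take a centroid of $C$, that is, a universe whose removal leaves components of size at most $|C|/2$. If $C$ has at most one boundary separator, the centroid is the centre. If it has two, take the path in $C$ between them, and let the centre be the universe on this path nearest to the centroid.

**Lemma 1** *A cluster with more than one universe has at most two boundary separators. Each universe lies in at most $D=2\log_2n$ such clusters.*

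**Proof** Each component inherits at most one boundary separator and gains one. A component larger than $|C|/2$ contains the centroid and so inherits none. It is then split at its own centroid. Hence sizes are halved within two generations. □

Every separator is a cut separator of exactly one cluster. The boundary separators of a cluster are cut separators of its proper ancestors.

### 3.2 Propagation in a cluster

Let $U_C$ be the union of the universes of $C$, and let $B_C$ be the union of its at most three boundary separators. Let $\phi_C$ be the joint system belief of $C$ regarded as a tree by itself, and let $Q_C$ be its normalization.

Our protocols change potentials only by entering evidence and by propagating within clusters. Each universe displays its normalized potential. Note the following points:

a) The function $\phi_C$ is multiplied by any evidence entered in $C$. Otherwise it changes only when a proper ancestor of $C$ is propagated. In particular, $Q_T$ is the exact posterior given all evidence entered.

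b) After $C$ is propagated, $\phi_{C'}$ is a marginal of $\phi_C$ for every cluster $C'\subseteq C$. This follows by summing out the universes of $C\setminus C'$, leaves first.

c) Under the prior or any posterior, the nodes of $U_C$ are independent of the nodes of the other universes given $X_{B_C}$. Their conditional distribution given $X_{B_C}$ is the same under $Q_T$ and $Q_C$. Both facts follow from the factorization, since the other potentials involve $U_C$ only through $B_C$. Likewise the two sides of a separator $S$ are independent given $X_S$.

## 4 Accuracy at a Given Moment

### 4.1 Timetables

Consider a planned consultation with $m$ tests. A *timetable* specifies for each test a cluster containing it, to be propagated after the evidence is entered. It does not depend on the outcomes.

For $C\ne T$, let $Y_C^{t}$ be the outcomes of the tests made in $C$ up to time $t$. Let $h_C(t)$ be the conditional entropy of $X_{B_C}$ given $Y_C^t$. This is a non-increasing function with $h_C(0)\le3H$.

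Put $\tau=2\varepsilon^2/(3D)$, and call $t$ *due* for $C$ if

$$\lfloor h_C(t)/\tau\rfloor<\lfloor h_C(t-1)/\tau\rfloor .$$

All clusters for which $t$ is due contain test $t$. After that test we propagate the parent of the largest of them. If there is none, no message is sent.

**Theorem 1** *For every planned consultation this timetable gives $\mathbf E\,e(V,t)\le\varepsilon$ for all $V$ and $t$. It uses at most*

$$144\,\varepsilon^{-2}H\,(\log_2n)^2$$

*absorptions through each separator.*

**Proof** A cluster has at most $3H/\tau$ due times and at most four children. It is therefore chosen for propagation at most $12H/\tau$ times. A separator is inner for at most $D$ clusters, so it carries at most $24DH/\tau$ absorptions, as stated.

Fix $V$ and $t$. For $C\neq T$ let $t_C\le t$ be the last time at which a proper ancestor of $C$ was propagated, or 0 if there is none. No time in $(t_C,t]$ is due for $C$, so

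$$h_C(t_C)-h_C(t)<\tau. \tag{1}$$

Let $\mathcal F$ consist of the siblings of the clusters containing $V$. These are at most $3D$ clusters, and they partition $T\setminus\{V\}$. We claim that $V$ displays the conditional distribution of $X_V$ given

$$Y^*=\bigl(Y_{\{V\}}^t,\ (Y_C^{t_C})_{C\in\mathcal F}\bigr).$$

More generally, at all times $Q_A$ is the distribution of $X_{U_A}$ given $Y_A^t$ and the outcomes $Y_C^{t_C}$ for the siblings $C$ of $A$ and of its ancestors. This holds for $A=T$. Suppose it holds for the parent of $A$. Apply it at time $t_A$ and use note b) of Section 3.2. Since then no proper ancestor of $A$ has been propagated, and by note a) the only change to $\phi_A$ is the evidence in $A$. This proves the claim.

The expected Kullback–Leibler divergence of the posterior from the display is thus the conditional mutual information $I(X_V;Y_1,\dots,Y_t\mid Y^*)$. By the chain rule it is a sum over $C\in\mathcal F$ of terms $I(X_V;Y_C^t\mid Y_C^{t_C},Z)$, where $Z$ consists of outcomes from outside $C$.

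Given $X_{B_C}$, the outcomes in $C$ are independent of $(X_V,Z)$. Hence such a term is at most

$$I(X_V,Z;Y_C^t\mid Y_C^{t_C})\le I(X_{B_C};Y_C^t\mid Y_C^{t_C})=h_C(t_C)-h_C(t).$$

By (1) the sum is at most $3D\tau=2\varepsilon^2$. The inequalities of Pinsker and Jensen complete the proof. □

Note: The factor $H$ is needed by any protocol. Let all universes on a path share one uniformly distributed node with $s=2^j$ states, and reveal its bits in turn at one end. Successive posteriors are at distance $1/2$. If the expected errors are at most $1/8$, each test must reach the far end with probability at least $1/2$. So every separator carries at least $j/2$ messages in expectation.

### 4.2 Computing the timetable

The entropies need not be known exactly. Let $W$ be the sum of the table sizes of all universes and all tests. Up to a constant, this is the cost of entering all the evidence and propagating once.

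**Proposition 1** *With probability at least $1-\eta$, a timetable satisfying Theorem 1 with a larger constant can be found in $W\cdot\mathrm{poly}(1/\varepsilon,\log(nms/\eta))$ operations.*

**Proof** The number $h_C(t)$ is the mean of $-\log P_0(X_{B_C}\mid Y_C^t)$. A case $(X,Y)$ can be simulated in $O(W)$ operations. For a given case, the conditional probability is a quotient of two normalizing constants, each found by one COLLECTEVIDENCE in $C$. The second moment of its logarithm is $O(\log^2s)$, because $X_{B_C}$ has at most $s^3$ values.

The median of means over $O(\tau^{-2}\log^2s\,\log(nm/\eta))$ cases therefore defines estimates $\hat h_C(t)$ which, with probability at least $1-\eta$, are all within $\tau$ of the truth. We use the same cases throughout and evaluate only the estimates which are needed.

Start with $r=0$. While $\hat h_C(m)<\hat h_C(r)-3\tau$, find by bisection a time $t>r$ with

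$$\hat h_C(t)<\hat h_C(r)-3\tau\le\hat h_C(t-1),$$

declare it due, and put $r=t$. Test $t$ lies in $C$, since the estimate changes at $t$.

Each step lowers $h_C$ by more than $\tau$, so there are at most $3H/\tau$ steps. Moreover (1) holds with $5\tau$ in place of $\tau$, and it suffices to divide $\tau$ by 5. The cost bound follows because each universe lies in at most $D+1$ clusters. □

Thus, for fixed $\varepsilon$, a planned consultation with all its intermediate displays costs only a polylogarithmic factor more than processing its evidence in one batch. This remains true when the separators are large.

## 5 Accuracy at All Moments

### 5.1 A lower bound

Theorem 1 gives no guarantee to a user who stops when the outcomes look decisive. Protecting such a user can cost exponentially more.

**Theorem 2** *Let $s\ge20$ be divisible by 4 and let $n=\lceil\log_2(10s)\rceil$. There is a junction tree with these parameters and a planned consultation with the following property. Any protocol, randomized or not, which with probability at least $7/8$ keeps all errors at most $1/3$ sends at least $s/24$ messages in expectation.*

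**Proof** Put $r=s/2$. Take a path of $n$ universes, all consisting of one node $(G,Z)$ which is uniform on $\{1,\dots,r\}\times\{0,1\}$. There are $r/2$ rounds. In round $g$ each universe in turn receives a test whose outcome is $Z$ if $G=g$, and a fair coin otherwise.

A completed round $g$ multiplies the relative weight of $G=g$ by $2^{n-1}\ge10r$ if its outcomes are unanimous, and by 0 otherwise. After the first test of round $g$, the posterior probability of $G=g$ is at most $2/r\le0.2$. If $G=g$ and no earlier round was unanimous, it exceeds $0.9$ at the end of the round.

Toss all coins of the objects in advance. Call a round *mute* if no message would be sent during it, whatever its outcomes. This depends only on the coins and the earlier outcomes. In a mute round the first universe does not change its display after its own test. So if round $g$ is mute, $G=g$, and no earlier round was unanimous, some error exceeds $1/3$.

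Let $\mu_g$ be the probability that round $g$ is not mute when all outcomes are fair coins. Given $G=g$, the earlier outcomes are fair coins, and they include a unanimous round with probability at most $1/20$. Hence

$$\frac18\ge\frac1r\sum_{g\le r/2}\Bigl(1-\mu_g-\frac1{20}\Bigr),\qquad\text{so}\qquad\sum_{g\le r/2}\mu_g\ge0.35\,r .$$

With probability $1/2$ we have $G>r/2$, and then all outcomes are fair coins. A round which is not mute then produces a message with probability at least $1/2$: consider the first universe which would send for one of its outcomes. The expected number of messages is at least $0.35\,r/4>s/24$. □

Note: Joining independent copies of this tree and treating them in turn gives arbitrarily large examples. The argument applies to each copy, so the average separator carries $\Omega(s/\log s)$ messages.

In the rest of this section we construct a protocol which nearly attains this bound. Fix $0<\eta\le\varepsilon\le1$ and a sufficiently large absolute constant $c_0$, and put

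$$L=\log\frac{2ns}{\varepsilon\eta},\qquad\alpha=\frac{\varepsilon}{8D},\qquad\lambda=\frac{c_0L}{\alpha},\qquad\delta=\frac{\eta^2}{40ns}.$$

We write $P$ for the current value of $Q_T$.

### 5.2 Calm trees

Write $f\approx_a g$ if $cg\le f\le ce^ag$ for some constant $c>0$. This relation is preserved by marginalization, and the indices add along chains. Call the tree *calm* if

$$\sum_{U_{C'}\setminus S}\phi_{C'}\approx_\alpha\phi_S \tag{2}$$

whenever $S$ is a cut separator of a cluster and $C'$ is one of the two children which it joins. The initial tree is calm.

**Lemma 2** *In a calm tree, every $Q_C$ and every $\phi_S$ is $\approx_{\varepsilon/2}$ the corresponding marginal of $P$.*

**Proof** Let $C'$ be a child of $C$. Sum the other children out of $\phi_C$, the components first and then, if necessary, the centre. There are at most three steps. By (2), each leaves a factor which varies by at most $e^\alpha$ on the support. So the marginal of $\phi_C$ is $\approx_{3\alpha}\phi_{C'}$.

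Descending from $T$ gives the index $3\alpha D$. One more use of (2) covers the separators, and $3\alpha D+\alpha\le\varepsilon/2$. □

In particular, after normalization, all corresponding probabilities and conditional probabilities agree within a factor 2.

### 5.3 The score of a test

Consider a test $k$ in $V$ before its evidence is entered, and a cluster $C\ne T$ containing $V$. Let $R$ be $P$ or $Q_C$, and let $R(y)$ be the probability of outcome $y$ under $R$. By note c) of Section 3.2, the function

$$p_C(z)=\mathbf E_R[k(X_V)\mid X_{B_C}=z]$$

is the same for both choices of $R$. Define the *influence*

$$d_C(R)=\max_{S,x}\ \mathbf E_R\bigl[\,|p_C(X_{B_C})-R(1)|\ \big|\ X_S=x\bigr],$$

where $S$ runs over the boundary separators of $C$ and $x$ over their states of positive probability.

**Lemma 3** *If $V\in C'\subseteq C$, then $d_C(P)\le d_{C'}(P)$. In a calm tree, $d_C(P)$ and $d_C(Q_C)$ agree within a factor 4.*

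**Proof** By note c), $p_C(X_{B_C})=\mathbf E_P[p_{C'}(X_{B_{C'}})\mid X_{B_C}]$. For a boundary separator $S$ of $C$, Jensen's inequality gives

$$\mathbf E_P\bigl[|p_C-P(1)|\ \big|\ X_S\bigr]\le\mathbf E_P\bigl[|p_{C'}-P(1)|\ \big|\ X_S\bigr].$$

Let $S'$ be the boundary separator of $C'$ on the way to $S$. Given $X_{S'}$, the variables $X_{B_{C'}}$ and $X_S$ are independent. So the right-hand side is an average of terms in the maximum defining $d_{C'}(P)$.

For the second statement put $d=d_C(P)$. By Lemma 2,

$$\mathbf E_{Q_C}\bigl[|p_C-P(1)|\ \big|\ X_S=x\bigr]\le2d. \tag{3}$$

Averaging gives $|Q_C(1)-P(1)|\le2d$, and hence $d_C(Q_C)\le4d$. The argument is symmetric. □

Put $\rho(u)=u^2/(1+u)$. If the outcome is $Y$, define the *score*

$$\sigma(d,R)=\rho\Bigl(\frac d{R(Y)}\Bigr)+\sum_{y:R(y)>0}R(y)\,\rho\Bigl(\frac d{R(y)}\Bigr).$$

It adds a realized and an expected term, as do the martingale inequalities of Bercu and Touati (2008). We write

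$$\sigma_C=\sigma(d_C(P),P)=w_C+\bar w_C$$

for the true score and its two terms.

The objects of $C$ can *examine* the test, that is, find $Q_C(1)$ and an estimate $\hat d$ of $d_C(Q_C)$. A single universe does this exactly and without messages.

Suppose that $C$ is larger, with boundary separators $S$ and $S'$. A COLLECTEVIDENCE on scratch copies computes

$$\sum_{U_C\setminus S}\phi_C\,f(x_V)\,c(x_{S'})$$

for any real functions $f$ and $c$. This yields $Q_C(1)$ and the distribution of $X_S$. Now take $f=k-Q_C(1)$, and let the values of $c$ be independent standard Cauchy variables. After division by the marginal of $\phi_C$ at $x$, the result is a Cauchy variable with scale $\mathbf E_{Q_C}[|p_C-Q_C(1)|\mid X_S=x]$.

Following Indyk (2006), take the median of the absolute values over $\lceil c_0L\rceil$ repetitions. Do the same for $S'$, and let $\hat d$ be the maximum. It is within a factor 2 of $d_C(Q_C)$, except with probability $se^{-\Omega(c_0L)}$. If there is only one boundary separator, $c=1$ gives the exact value.

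We have $\rho(bu)\le b^2\rho(u)$ for $b\ge1$. So if the tree is calm and the estimate is correct within a factor 2, Lemmas 2 and 3 give

$$2^{-9}\sigma_C\le\sigma(\hat d,Q_C)\le2^9\sigma_C. \tag{4}$$

### 5.4 The protocol

Call a state of a separator *small* if its normalized potential lies in $(0,\delta)$. A separator without small states is *clean*. The *pruning test* of a cut separator is the indicator of its small states, regarded as a test in the centre of its cluster. The protocol assumes that the outcome of a pruning test is 0.

There are two operations.

**UPDATE**, for a test and a starting cluster $C$ containing it. Draw one number $\theta$ uniformly from $(0,1)$. As long as $C\ne T$, examine the test in $C$. If $\theta<2^{14}\lambda^2\sigma(\hat d,Q_C)$, replace $C$ by its parent and repeat; otherwise stop. Then enter the evidence, propagate in $C$, and call PRUNE in $C$.

**PRUNE**, in a cluster $C$. If some cut separator of $C$ is not clean, call UPDATE for its pruning test, starting in $C$, and return. Otherwise call PRUNE in the children of $C$, if any, in turn.

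Initially PRUNE is called in $T$. A test of the consultation in $V$ is handled by UPDATE starting in $\{V\}$. Should a normalization become impossible, the protocol halts. Note the following points:

a) A pruned state gets potential zero, and by supportiveness it keeps this value. So at most $3s$ pruning tests start in any cluster, and the recursion terminates.

b) By induction on the recursion, when PRUNE returns in $C$, all inner separators of $C$ are clean, as are all separators changed during the call. It follows that the cut separators of the proper ancestors of $C$ are clean whenever PRUNE is called in $C$. Hence the boundary separators of a cluster are clean whenever a test is examined in it.

c) Say that a test in $C$ *leaves* $C$ if it leads UPDATE to propagate a proper ancestor of $C$. Suppose the tree is calm and the estimates are correct. By (4) and the monotonicity in Lemma 3,

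$$\theta<32\lambda^2\sigma_C\quad\Longrightarrow\quad\text{the test leaves }C. \tag{5}$$

Conversely, a test which is examined in $C$ and leaves it satisfies

$$\theta<2^{23}\lambda^2\sigma_C. \tag{6}$$

### 5.5 Two martingale estimates

For the analysis we use the *ideal run*, in which pruning tests are answered truthfully from $X$. There $P$ is the conditional distribution of $X$ given the entire past. We repeatedly use Ville's inequality: a non-negative supermartingale with initial mean $z$ ever exceeds $z/\gamma$ with probability at most $\gamma$.

The first estimate bounds the total score of a cluster.

**Lemma 4** *Fix $C\ne T$ and $\gamma\in(0,1)$. Consider the tests made in $C$ while the tree is calm and the boundary separators of $C$ are clean. With probability at least $1-3s\gamma$, the sum of $\bar w_C$ over these tests is $O(s\log s\,\log(4/(\delta\gamma)))$.*

**Proof** Fix a boundary separator $S$ and a state $x$. Put $\beta=1/(3\log_2s)$ and

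$$\Phi=\sum_{z:\,z_S=x}P(X_{B_C}=z)^{1-\beta}.$$

There are at most $s^3$ terms, so $\sum_zP(z\mid x)^{1-\beta}\le s^{3\beta}=2$. Therefore

$$P(x)\le\Phi\le2,\qquad P(z)^{1-\beta}\ge\tfrac12\Phi\,P(z\mid x).$$

Any test multiplies $P(z)$ by $\Lambda=P(Y\mid z)/P(Y)$, which has mean 1. Since $\Lambda^{1-\beta}\le2\beta\sqrt\Lambda+(1-2\beta)\Lambda$, we get

$$\mathbf E\Lambda^{1-\beta}\le1-\beta\sum_yv_y(z),\qquad v_y(z)=\bigl(\sqrt{P(y\mid z)}-\sqrt{P(y)}\bigr)^2 .$$

Let $\bar v_y$ be the mean of $v_y$ given $X_S=x$. The new value $\Phi'$ then satisfies

$$\mathbf E\Phi'\le\Phi\bigl(1-\tfrac12\beta(\bar v_0+\bar v_1)\bigr).$$

For a test in $C$, let $d$ be the term of $d_C(P)$ belonging to $(S,x)$. The Cauchy–Schwarz inequality gives $d^2\le4\bar v_y(P(y)+d)$. Hence

$$\bar w(S,x):=\sum_{y:P(y)>0}\frac{d^2}{P(y)+d}\le4(\bar v_0+\bar v_1).$$

Put $\bar w(S,x)=0$ if $P(x)=0$. It follows that $\Phi\exp\bigl(\frac\beta8\sum\bar w(S,x)\bigr)$ is a supermartingale, where the sum is over past tests in $C$. With probability at least $1-\gamma$ it never exceeds $2/\gamma$.

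At the tests under consideration, $P(x)$ is either 0 or at least $\delta/2$, by Lemma 2. In the latter case $\Phi\ge\delta/2$. Each term $\bar w(S,x)$ is at most 2, so their sum over these tests is at most $2+(8/\beta)\log(4/(\delta\gamma))$. Finally, $\bar w_C$ is the maximum of $\bar w(S,x)$ over at most $3s$ pairs. □

The second estimate controls the evidence which stays in a cluster. For a test in $C$, and a state $x$ of a boundary separator $S$ with $P(x)>0$, put

$$\xi=\frac{Q_C(Y\mid X_S=x)}{P(Y)}-1 .$$

**Lemma 5** *If the tree is calm and $\mu=\pm\lambda$, then, given the past and the test,*

$$\mathbf E\bigl[(1+\xi)^\mu\,;\ \theta\ge32\lambda^2\sigma_C\bigr]\le1 .$$

**Proof** We omit the index $C$ and put $u=d(P)/P(Y)$. Then $\mathbf E\xi=0$ and $\mathbf Ew=\bar w$, while $w=\rho(u)$. By (3), $|\xi|\le2u$.

Put $a=32\lambda^2(w+\bar w)$. Integrating over $\theta$ leaves the variable $Z$ which equals $(1+\xi)^\mu(1-a)$ if $a<1$, and 0 otherwise. We may assume $32\lambda^2\bar w<1$, since otherwise $Z=0$. It suffices to show that

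$$Z\le1+\mu\xi+16\lambda^2(w-\bar w). \tag{7}$$

Suppose $a<1$. Then $u<1$, so $\xi^2\le8w<1/(4\lambda^2)$. Since $\lambda\ge2$, convexity and Taylor's formula give

$$\tfrac12\le1+\mu\xi\le(1+\xi)^\mu\le1+\mu\xi+4\lambda^2\xi^2\le1+\mu\xi+32\lambda^2w.$$

Thus $Z\le(1+\xi)^\mu-a/2$, and (7) follows.

Suppose $a\ge1$. The right-hand side of (7) is at least $\frac12-2\lambda u+8\lambda^2\min(u,u^2)$, which is positive. □

### 5.6 The upper bound

**Theorem 3** *For every adaptive consultation, finite or infinite, the following hold together with probability at least $1-\eta$.*

i) *All errors $e(V,t)$ are at most $\varepsilon$.*

ii) *Each separator carries $O(s\,\varepsilon^{-2}L^8)$ messages in total.*

iii) *A universe $V$ which receives $m_V$ tests of the consultation performs $O\bigl((m_V+s\,\varepsilon^{-2}L^8)\,|\mathrm{Sp}(V)|\bigr)$ operations.*

**Proof** Put $M=\lceil c_1\lambda^2sL^2\rceil$, where $c_1$ is a large absolute constant chosen before $c_0$. Stop the ideal run at the first of the following *mishaps*:

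1. A pruning test has outcome 1.
2. For some $C$, more than $M$ of the tests considered in Lemma 4 satisfy (6).
3. An estimate $\hat d$ is wrong by more than a factor 2.
4. The tree is not calm after the propagation in an UPDATE.

We show that each has probability at most $\eta^2/16$ of being the first.

At most $ns$ states are ever pruned, and by Lemma 2 each has probability at most $2\delta$ at the time. So mishap 1 has probability at most $2\delta ns=\eta^2/20$.

For mishap 2, a test satisfies (6) with conditional probability $\pi\le2^{24}\lambda^2\bar w_C$. If $N$ counts these events, then $\exp(N-2\sum\pi)$ is a supermartingale. So with probability at least $1-\gamma$ we always have $N\le2\sum\pi+\log(1/\gamma)$. Take $\gamma=\eta^2/(128ns)$, apply Lemma 4, and sum over the at most $2n$ clusters. For large $c_1$ this gives the required bound.

Before a mishap, a cluster with more than one universe is reached by UPDATE at most $4M+3s$ times, by notes a)–c) of Section 5.4. Since $M\le c_0^2e^{O(L)}$, a union bound disposes of mishap 3 when $c_0$ is large.

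For mishap 4, fix a pair $(C',S)$ as in (2). Divide time into periods at the propagations of proper ancestors of $C'$. There are $O(DM)$ periods. At the start of a period the two sides of (2) are equal. During the period $\phi_S$ is constant, and a test in $C'$ multiplies the left-hand side at $x$ by

$$Q_{C'}(Y\mid x)=P(Y)(1+\xi).$$

The factor $P(Y)$ does not depend on $x$. So if (2) fails, then for some $x$ in the support of $\phi_S$ and some $\mu=\pm\lambda$,

$$\prod(1+\xi)^\mu>e^{\lambda\alpha/2},$$

where the product is over the tests in $C'$ so far in the period.

None of these tests has left $C'$. By (5), all of them have $\theta\ge32\lambda^2\sigma_{C'}$. Set the product to zero at the first violation of this condition. By Lemma 5 it is then a supermartingale, so the event has probability at most $e^{-\lambda\alpha/2}=e^{-c_0L/2}$. There are $O(nsDM)$ choices of pair, state, sign and period, which gives the bound for large $c_0$.

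Thus a mishap occurs with probability at most $\eta^2/4$. Without one, the actual and ideal runs coincide, and by Lemma 2 every display is within distance $\varepsilon/2$ of the marginal of $P$.

It remains to compare $P$ with the true posterior $P_t$. Let $K_t$ be the set of configurations excluded by pruning in the actual run up to time $t$, and let $K$ be the union of these sets. Then $P$ is $P_t$ conditioned on the complement of $K_t$, and the two are at distance $P_t(K_t)$.

The event $X\in K$ implies a mishap. Its conditional probability given the actual history is therefore a martingale with mean at most $\eta^2/4$, and it dominates $P_t(K_t)$. With probability at least $1-\eta/2$ it never exceeds $\eta/2\le\varepsilon/2$. As $\eta/2+\eta^2/4\le\eta$, this proves i).

Each time UPDATE reaches a cluster, $O(L)$ messages pass through each of its inner separators. PRUNE is called in a cluster at most once initially and once for each propagation of a cluster containing it, hence $O(DM)$ times. Moving between centres costs $O(1)$ messages per inner separator and call. By Lemma 1 a separator therefore carries

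$$O(DML+D^2M)=O(s\,\varepsilon^{-2}L^8)$$

messages. A message or test at $V$ accounts for $O(|\mathrm{Sp}(V)|)$ operations. This proves ii) and iii). □

Note: The bound in ii) can be made certain by letting an object fall silent when its quota is exhausted.

## 6 Deterministic Protocols

The timetable of Section 4 needs no coins while it is running. For adaptive consultations the situation is different. In a *deterministic* protocol, the actions of the objects and the order of delivery follow fixed rules.

**Theorem 4** *For every sufficiently large even $g$ and every $\ell\ge1$ there is a junction tree with $n=2g(\ell+1)$ and $s=6$ with the following property. For every deterministic protocol there is an adaptive consultation with $O(g^{3/2})$ tests in which either some error exceeds $1/3$ with probability at least $1/8$, or the expected number of messages is $\Omega(n\sqrt g)$.*

**Proof** Let $A$ be uniform on $\{\pm1\}$ and let $F_1,\dots,F_g$ be uniform on $\{\pm1,\pm2,\pm3\}$, all independent. Put $F_i'=AF_i$. Take a path of $g$ universes $\{A\}$, and attach to the $i$th a *hub* $\{A,F_i,F_i'\}$. To this hub attach two *legs*: a path of $\ell$ universes $\{F_i\}$ and a path of $\ell$ universes $\{F_i'\}$. All tests are made at the tips of the legs.

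For $u\in\mathbf R^3$ with $|u|\le1/2$, put $f_u(j)=1+\mathrm{sign}(j)\,u_{|j|}$. The accumulated evidence in the two legs of a hub will be proportional to $f_u$ and $f_v$, starting from $u=v=0$. The resulting likelihood for $A$ is

$$\frac16\sum_jf_u(j)f_v(Aj)=1+\frac A3\langle u,v\rangle. \tag{8}$$

Put $N=g/2$ and $b=4/\sqrt N$. Define $a>0$ by $a^2=3b$, and let $J=\lfloor1/(4a^2)\rfloor-1=\Theta(\sqrt g)$.

For each hub choose a unit vector $e$ orthogonal to its current $u$ and $v$. A *step* in the first leg is the test $k=f_{u+ae}/(2f_u)$. According to its outcome, it replaces $u$ by $u+ae$ or $u-ae$. Steps in the second leg are defined likewise. A step adds $a^2$ to the squared length, so $J+1$ steps are permitted. A single step preserves $\langle u,v\rangle=0$. By (8) its outcome is a fair coin, and $A$ remains uniform.

Call a hub *quiet* if no message would reach it after a step in either leg, with either outcome. The consultation proceeds as follows.

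While fewer than $N$ hubs are quiet, choose a hub which is not quiet and has had fewer than $J$ steps. Make a step there which can send a message to the hub. Stop after $NJ$ such steps; until then a suitable hub exists. Each step causes at least $\ell$ messages with probability at least $1/2$.

If at an earlier stage $N$ hubs are quiet, make a step in both legs of each of them, using the same $e$ in the two legs, and stop. We call this the *final move*. No message reaches a hub during it, so the displays of the universes $\{A\}$ do not change.

Let $\zeta_i$ be the product of the two signs obtained at hub $i$ in the final move. The inner product at this hub becomes $\zeta_ia^2$. By (8), given $A$ the $\zeta_i$ are independent with mean $Ab$. For each value of $A$, Chebyshev's inequality gives $A\sum\zeta_i\ge Nb/2$ with probability at least $3/4$. The posterior log odds in favour of the true value are then at least $Nb^2=16$.

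The unchanged display of the first universe $\{A\}$ gives probability at most $1/2$ to some value, and this is the true value with probability $1/2$. So the final move produces an error above $1/3$ with conditional probability at least $3/8$.

If the overall probability of such an error is below $1/8$, the final move has probability below $1/3$. All $NJ$ steps are then made with probability at least $2/3$. The expected number of messages is at least $NJ\ell/3=\Omega(n\sqrt g)$. □

Taking $\ell=1$ gives $\Omega(\sqrt n)$ messages for the average separator. Taking $\ell=\lceil\sqrt g\rceil$ gives $\Omega(n^{1/3})$ with only $O(n)$ tests. On the same trees, and with the same accuracy, Theorem 3 needs $O(\log^8n)$.

## 7 Conclusion

For evidence drawn from the model, the number of messages in a junction tree can be bounded independently of the length of the consultation. With fixed accuracy and confidence, the worst-case cost per separator is $\log s$, up to powers of $\log n$, for a planned consultation read at a given moment. It is $s$, up to powers of $\log(ns)$, when the displays must be right at all moments. For adaptive consultations the latter bound requires randomization.

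We have not determined the best powers of the logarithms, nor the exact cost for deterministic protocols. The constants in Theorem 3 are large, and no claim is made about its performance in practice.
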